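# Credit-Based Graph Search: Sharp Guarantees for Monte-Carlo Planning with Full State Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte-Carlo graph search stores a repeated state only once. For stochastic problems, existing analyses do not show that this saves simulator calls, and with one node per state they leave a bias term that need not vanish. We introduce Credit-Based Graph Search (CGS), which keeps one node per state, updates only the simulated path, and has no depth cutoff. On discounted MDPs and turn-based stochastic games with bounded branching, including infinite and cyclic ones, it certifies the optimal root value to accuracy $\varepsilon$ with $(1/\varepsilon)^{\max\{2,\,\log\kappa/\log(1/\gamma)\}+o(1)}$ calls. Here $\kappa$ is the growth rate of near-optimal *states*, rather than of paths. On every MDP with deterministic transitions and nondegenerate Bernoulli rewards, its cost is within a polylogarithmic factor of that of any correct planner. Tree planners can need an arbitrarily larger power of $1/\varepsilon$. We also determine the exact worst-case bias of the full-merge algorithm of Tran et al. on finite MDPs. Their adaptive-horizon variant is consistent for every evaluator, but its worst-case rate is $\Theta(1/\log n)$.

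## 1 Introduction

Monte-Carlo Tree Search (MCTS) [3] plans by simulating trajectories and storing statistics along them. When many trajectories meet in one state, a tree solves the same subproblem many times. Graph search avoids this by merging the copies.

Leurent and Maillard [2] proved that merging lowers the effective branching factor of deterministic problems, and studied stochastic ones experimentally. Tran, Mai, Ta and Dam [1] analyzed the stochastic case. When equal states are merged at equal depths, their GS-Power-UCT converges to a truncated value at the same $O(n^{-1/2})$ rate as tree search.

Two questions remain open in [1]. First, its comparison of graphs with trees concerns visit counts on fixed trajectories, so it does not show that a graph planner needs fewer samples. Second, when states are merged across depths, its consistency conditions require an exact evaluator in the limit. We address both questions.

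**Contributions.**

1. We introduce **CGS** and bound its sample complexity for the infinite-horizon value by a sum over near-optimal states (Theorem 1). The bound allows cycles, ties, infinite state spaces and an opponent. It gives a stochastic counterpart of the theorem of Leurent and Maillard (Corollary 1).

2. For MDPs with deterministic transitions and noisy rewards, we prove that CGS is optimal on each instance and at each small accuracy, up to polylogarithmic factors (Theorem 2).

3. We compare graph planners with all correct tree planners (Theorem 3). For deterministic transitions this determines the gain from merging up to polylogarithmic factors. On a slippery grid with $\gamma=0.99$, CGS has exponent $2$, while every correct tree planner has exponent above $68$.

4. We prove that GS-Power-UCT-F, with $S$ states and horizon $H\ge S$, has worst-case asymptotic error exactly $\gamma S/((1-\gamma)H+\gamma S)$ times the evaluator error. We also obtain unconditional consistency and the sharp rate for GS-Power-UCT-F$^+$ (Theorem 4).

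## 2 Preliminaries

### 2.1 Markov Decision Processes and Games

The state space is countable and $0<\gamma<1$. Each nonterminal state has at most $K$ actions, and each action has at most $M$ successors. A simulator call at $(s,a)$ returns a fresh reward–successor pair $(r,x)$. We scale rewards to $[0,1-\gamma]$, so values lie in $[0,1]$. Terminal states have value zero.

Each nonterminal state is maximizing or minimizing, and $\operatorname{opt}$ denotes the corresponding operation. The root $s_0$ is maximizing. An MDP has only maximizing states. Put

$$
Q^\star(s,a)=\mathbb E[r+\gamma V^\star(x)],\qquad V^\star(s)=\operatorname{opt}_aQ^\star(s,a),\qquad \Delta(s,a)=|V^\star(s)-Q^\star(s,a)|.
$$

### 2.2 Full Merging with Power Mean Backup

GS-Power-UCT-F [1] stores counts $T_s,T_{s,a}$ and running means $\widehat Q(s,a)$ at each discovered state. Its value estimate is

$$
\widehat V(s)=\Big(\sum_a\frac{T_{s,a}}{T_s}\widehat Q(s,a)^p\Big)^{1/p},
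$$

read as the maximum when $p=\infty$. A simulation starts at the root. It selects an untried action if there is one, and otherwise maximizes $\widehat Q(s,a)+CT_s^{1/4}/T_{s,a}^{1/2}$.

The descent ends at depth $H$, at a terminal state, or at a new state. It then draws an evaluator sample with mean $V_0$ and returns the average of all evaluator samples drawn at that state. In reverse order, each visited pair adds $r+\gamma W$ to its running mean, where $W$ is the value it received. It increments its counts and returns the new $\widehat V(s)$.

For a budget of $n$ simulations, GS-Power-UCT-F$^+$ uses the horizon $H_n=\lceil\log n/(2\log(1/\gamma))\rceil$.

### 2.3 Path Losses

A *path* $s_0,a_0,\dots,s_h$ follows transitions of positive probability. Its *loss* is $\sum_{i<h}\gamma^i\Delta(s_i,a_i)$. Let $\Lambda_h(s)$ be the infimum of the losses of paths of length $h$ ending at $s$, with $\inf\emptyset=\infty$. Put $\Lambda_h(s,a)=\Lambda_h(s)+\gamma^h\Delta(s,a)$. Every successor $x$ of $(s,a)$ satisfies

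$$
\Lambda_{h+1}(x)\le\Lambda_h(s,a).\tag{1}
$$

**Definition 1 (Graph branching factor).** Let $\nu_h=|\{s:\Lambda_h(s)\le\gamma^h\}|$ and $\kappa=\limsup_h\max\{1,\nu_h\}^{1/h}$.

## 3 Credit-Based Graph Search

### 3.1 Search Graph Construction

Fix $\varepsilon,\delta\in(0,1/4]$ and set

$$
D=\Big\lceil\frac{\log(8/\varepsilon)}{\log(1/\gamma)}\Big\rceil,\quad 
\ell=D\Big\lceil\log_2\frac{16D}{\varepsilon}\Big\rceil,\quad 
\alpha_m=\frac{\ell+1}{\ell+m},\quad 
\iota(N)=2(\ell+1)+\log\frac{6N^4}{\delta}.
$$

The evaluator supplies an interval $[L_0(s),U_0(s)]\subseteq[0,1]$ containing $V^\star(s)$. Its width is $w_0(s)$. We use $[0,0]$ at terminal states and $[0,1]$ at the root. The *trivial evaluator*, which returns $[0,1]$ at every nonterminal state, is always available.

Each discovered state has one node, which stores:

- an interval $[L(s),U(s)]$, initialized by the evaluator;
- a number of *credits* $c(s)$, initially zero;
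- for each action, a count $T_{s,a}$ and averages $\widehat Q^\pm(s,a)$, initially zero, and an interval $[L(s,a),U(s,a)]$, initially $[0,1]$.

Credits replace the depth cutoff. A node stops one arriving trajectory, lets the next $\ell$ arrivals pass, and then repeats.

### 3.2 The Four Steps of CGS

**Step 1: Selection.** At a maximizing state choose $a\in\arg\max U(s,\cdot)$. At a minimizing state choose $a\in\arg\min L(s,\cdot)$. Draw $(r,x)$.

**Step 2: Expansion.** If $x$ is new, create its node.

**Step 3: Continuation.** If $x$ is terminal, stop. Otherwise, if $c(x)>0$, spend one credit and continue from $x$. If $c(x)=0$, set $c(x)=\ell$ and stop.

**Step 4: Path-only backup.** Process the transitions in reverse order. Increment $T_{s,a}$ and call its new value $m$. Let $b=\sqrt{\alpha_m\iota(N)}$, where $N$ is the number of simulator calls so far. Using the current interval at $x$, update

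$$
\begin{aligned}
\widehat Q^+&\leftarrow(1-\alpha_m)\widehat Q^++\alpha_m(r+\gamma U(x)), &
\widehat Q^-&\leftarrow(1-\alpha_m)\widehat Q^-+\alpha_m(r+\gamma L(x)),\\
U(s,a)&\leftarrow\min\{U(s,a),\widehat Q^++b\}, &
L(s,a)&\leftarrow\max\{L(s,a),\widehat Q^--b\},\\
U(s)&\leftarrow\min\{U(s),\operatorname{opt}_{a'}U(s,a')\}, &
L(s)&\leftarrow\max\{L(s),\operatorname{opt}_{a'}L(s,a')\}.
\end{aligned}
$$

Each simulation starts at the root without spending a credit. Simulations continue while $U(s_0)-L(s_0)>2\varepsilon$. CGS then returns the midpoint $\widehat V$ of the root interval and an action $\hat a\in\arg\max L(s_0,\cdot)$.

**Remark 1 (Cost).** Each simulator call requires one hash lookup and $O(K)$ arithmetic operations. The first $n$ simulations make at most $(\ell+1)n$ calls, even on a cyclic graph (Lemma 1).

## 4 Theoretical Analysis

We write $\operatorname{polylog}(1/\varepsilon)$ for a polynomial in $\log(1/\varepsilon)$ whose degree and coefficients depend only on $\gamma,K,M$. Assumptions are collected in Appendix A and proofs in Appendix B.

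### 4.1 Main Result: Sample Complexity

Put $g_h(s)=\varepsilon+\Lambda_h(s)/D$ and $g_h(s,a)=\varepsilon+\Lambda_h(s,a)/D$. The *relevant states* at level $h$ are

$$
\mathcal N_h=\{s:g_h(s)<8\gamma^hw_0(s)\}.
$$

These sets are empty for $h\ge D$, and they shrink as the evaluator improves. Define

$$
\mathcal C_1=\sum_{h<D}\sum_{s\in\mathcal N_h}\sum_a\frac{\gamma^{2h}}{\varepsilon\, g_h(s,a)},\qquad
\mathcal C_2=\sum_{h<D}\sum_{s\in\mathcal N_h}\sum_a\frac{\gamma^{2h}}{g_h(s,a)^2}.
$$

They satisfy

$$
\varepsilon^{-2}\le\mathcal C_2\le\mathcal C_1\le K\varepsilon^{-2}\sum_{h<D}\gamma^{2h}|\mathcal N_h|.\tag{2}
$$

**Theorem 1 (Sample complexity of CGS).** With probability at least $1-\delta$, CGS stops with $|\widehat V-V^\star(s_0)|\le\varepsilon$ and $\Delta(s_0,\hat a)\le2\varepsilon$ after

$$
O\big(D\ell^2\,\mathcal C_1\,(\ell+\log(\mathcal C_1/\delta))\big)
$$

simulator calls. If transitions are deterministic, the number of calls is also

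$$
O\big(D^2\ell^2\,\mathcal C_2\,(\ell+\log(\mathcal C_2/\delta))\big).
$$

The implied constants are absolute.

A merged node has no single depth, so the usual induction over layers is unavailable. The proof instead charges every visit at every level $h<D$, whatever its actual depth. Credits guarantee that the intervals read from a node are matched, up to a factor $1+1/\ell$, by visits that update it. This gives a recursion over levels even when the graph has cycles.

**Corollary 1 (Effective branching factor).** For fixed $\delta$, the bound of Theorem 1 is at most

$$
(1/\varepsilon)^{\max\{2,\ \log\kappa/\log(1/\gamma)\}+o(1)}.
$$

In particular, the exponent is $2$ whenever the number of states within $h$ steps of the root grows subexponentially.

States that every policy is unlikely to reach can be left out of the count.

**Proposition 1 (Rare states).** Fix a set $\mathcal R$ of states, unknown to the planner, with hitting time $T_{\mathcal R}$. Suppose $\mathbb E[\gamma^{T_{\mathcal R}}]\le\varepsilon/16$ under every rule for choosing the actions of both players. With probability at least $1-2\delta$, the first bound of Theorem 1 holds with $\mathcal N_h\setminus\mathcal R$ in place of $\mathcal N_h$. This also applies when successor supports are infinite.

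### 4.2 Instance Optimality

A *Bernoulli MDP* has rewards equal to $1-\gamma$ times a Bernoulli variable that is independent of the successor and has parameter in $[1/4,3/4]$.

A planner is *correct* if, for every choice of parameters in $[0,1]$ on the same transition structure, it stops almost surely and estimates $V^\star(s_0)$ within $\varepsilon$ with probability at least $1-\delta$. It may know the transitions, query any pair, and be tuned to one instance.

**Theorem 2 (Instance optimality).** Let $\mathcal M$ be a Bernoulli MDP with deterministic transitions. Let $\varepsilon\le(1-\gamma)/24$, and use the trivial evaluator. Every correct planner makes at least

$$
\mathcal C_2\log(1/\delta)\big/\operatorname{polylog}(1/\varepsilon)
$$

calls on $\mathcal M$ in expectation. Hence, with probability at least $1-\delta$, CGS exceeds the expected cost of any correct planner by at most a factor $\operatorname{polylog}(1/\varepsilon)$.

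### 4.3 Quantifying the Value of Merging

The *unrolled model* $\mathcal T$ has the paths of $\mathcal M$ as its states. A *tree planner* cannot recognize that two paths end in the same state, so it interacts with $\mathcal T$. If it is accurate on all MDPs, it is in particular a correct planner for $\mathcal T$.

**Theorem 3 (Graphs versus trees).** Let $\varepsilon\le(1-\gamma)/24$, and use the trivial evaluator.

1. For $i=1,2$, we have $\mathcal C_i(\mathcal M)\le\mathcal C_i(\mathcal T)$. The depth-augmented model, with states $(s,h)$, has the same $\mathcal C_i$ as $\mathcal M$.
2. For a Bernoulli MDP with deterministic transitions, every correct tree planner needs $\mathcal C_2(\mathcal T)\log(1/\delta)/\operatorname{polylog}(1/\varepsilon)$ calls in expectation. CGS run on $\mathcal T$ matches this up to a polylogarithmic factor.
3. Suppose a Bernoulli MDP, possibly with random transitions, has no terminal states and at least $k$ optimal actions in every state. Every correct tree planner needs at least $\big(\frac{1-\gamma}{24\varepsilon}\big)^{\log k/\log(1/\gamma)}$ calls in expectation.

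In the setting of part 2, merging therefore saves the factor $\mathcal C_2(\mathcal T)/\mathcal C_2(\mathcal M)$, up to polylogarithms. By part 1, same-depth merging already achieves this factor.

For a stochastic example, take the grid $\mathbb Z^2$, where each move may slip to another neighbor. Give the actions north and east parameter $3/4$, and the other two parameter $1/4$. Then $|\mathcal N_h|\le(2h+1)^2$, so CGS has exponent $2$. Tree planners have exponent at least $\log2/\log(1/\gamma)$, which is unbounded as $\gamma\to1$.

Part 3 also applies to a deterministic $k$-ary tree with equal parameters, for which $\kappa=k$. Together with Theorem 2, this shows that the exponent in Corollary 1 cannot be improved for any integer $\kappa$.

### 4.4 The Exact Bias of a Depth Cutoff

We now turn to the algorithms of [1]. Let $e_0=\|V_0-V^\star\|_\infty$. The bias term proved there does not decrease with $H$. The true bias does.

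**Theorem 4 (Bias and rate of full merging).** Consider an MDP with $S<\infty$ nonterminal states, any evaluator, any $C>0$, and any $1\le p\le\infty$.

1. Fix $H\ge S$. Almost surely, at every state backed up infinitely often, including the root, GS-Power-UCT-F satisfies
$$
\limsup_{n\to\infty}|\widehat V_n(s)-V^\star(s)|\le B:=\frac{\gamma S\,e_0}{(1-\gamma)H+\gamma S}.
$$
For each choice of $S\le H$, $\gamma$ and $e_0\in(0,1]$, no smaller constant is valid for all such MDPs.

2. GS-Power-UCT-F$^+$ is consistent, and
$$
\limsup_{n\to\infty}H_n\,\mathbb E|\widehat V_n(s_0)-V^\star(s_0)|\le\frac{\gamma Se_0}{1-\gamma}.
$$
On a one-state MDP the limit exists and equals this bound. For each $S$, the left side is at least $\gamma Se_0$ on an $S$-cycle.

Thus a depth cutoff costs order $1/H$ under full merging, compared with $\gamma^H$ on a tree. Increasing the horizon does not restore the square-root rate when $\gamma>1/2$.

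**Proposition 2 (Running averages).** There is a one-state, one-action MDP on which both GS-Power-UCT and GS-Power-UCT-F have root error at least $\gamma e_0N^{-(1-\gamma)}$ after simulations totaling $N$ calls, for every horizon.

These results explain two features of CGS. It returns stored intervals when a trajectory stops, and its step sizes favor recent backups.

## 5 Limitations

- **Scope of optimality.** Instance optimality is proved only for MDPs with deterministic transitions. With random transitions, Theorem 1 need not be optimal on a given instance. For example, a single-action chain can be evaluated with exponent $2$ whatever its $\kappa$.
- **Logarithmic factors.** The degree of the polylogarithm in Theorem 2 grows with $\log K/\log(1/\gamma)$. We have not optimized the dependence on $1-\gamma$, and we report no experiments.
- **Evaluators.** CGS benefits from an evaluator only through valid intervals. Theorem 4 allows any evaluator, but it is asymptotic and requires a finite MDP.

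## 6 Related Work

**MCTS with polynomial bonuses.** Shah et al. [4] and Dam et al. [5] prove square-root convergence to a fixed-horizon value on trees. Tran et al. [1] extend this to depth-augmented graphs. They also give a one-state bias example and introduce the depth frequencies that we bound in Theorem 4. Our bound equals their example's error at $S=1$, $H=2$, $\gamma=1/2$.

**Generative-model planning.** Near-optimal branching factors come from optimistic planning [6, 7, 8]. TrailBlazer [9] has an exponent of the same form as Corollary 1, but it counts near-optimal paths. Every path with loss at most $\gamma^h$ is near-optimal in its sense, so our exponent is never larger than that of its finite-branching bound. Its separate gap-based bound can be smaller on some instances. The bounds for MDP-GapE [10] scale with the size of the tree.

**Graph-based planning.** The closest guarantee is the deterministic one of [2]. Tirinzoni et al. [11] prove near instance-optimal policy identification in finite episodic deterministic MDPs, with bounds that involve every reachable pair. Theorem 2 concerns infinite discounted graphs, most of which are never visited. It is analogous to the optimality theorem for A* [12].

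**Optimistic reinforcement learning.** Our step sizes and their summation property are due to Jin et al. [13]. Two-sided bounds with optimistic selection appear in [14, 15, 16]. Our thresholds adapt the clipping technique of [17] and its accumulated-gap form in [18]. The additions here are the credit rule and the charging argument for infinite cyclic graphs. The mechanism behind Proposition 2 is known from Q-learning [19, 20], and Lemma 4 adapts a hitting-time argument of Norris, Peres and Zhai [21].

## 7 Conclusion

Full state merging admits a planner with no asymptotic bias whose cost depends on near-optimal states rather than paths. For deterministic transitions with noisy rewards, this cost is optimal on every instance up to polylogarithmic factors. The full-merge power mean algorithm is also consistent on finite MDPs, but its depth cutoff limits it to a logarithmic rate. The optimal instance-wise cost under random transitions remains open.

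## Appendix A: Standing Assumptions

Each state–action pair has an i.i.d. stream of simulator responses, and different streams are independent. The reward and successor within one response may be dependent.

For CGS, the evaluator intervals are deterministic. For the algorithms of [1], each state has an independent i.i.d. stream of evaluator samples in $[0,1]$, equal to zero at terminal states. Ties, including the choice among untried actions, are broken by a fixed order.

## Appendix B: Detailed Proofs

### B.1 Two Lemmas on CGS

A *step* consists of one selection, one simulator call and the corresponding backup. Write $w(s)=U(s)-L(s)$ and $w(s,a)=U(s,a)-L(s,a)$. These widths never increase.

For a step from $s$ to $x$, the *entry width* is $w(s)$ at selection. The *returned width* is $w(x)$ as read by the backup.

**Lemma 1 (Credits).** Every simulation is finite and has at most $\ell+1$ steps at any state. The first $n$ simulations have at most $(\ell+1)n$ steps. If $f_x\ge0$ are nondecreasing functions with $f_x(0)=0$, then over these simulations

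$$
\sum_{\text{steps }s\to x}f_x(\text{returned width})\le\Big(1+\frac1\ell\Big)\sum_{\text{steps at }s}f_s(\text{entry width})+\sum_xf_x(w_0(x)).\tag{3}
$$

*Proof.* Every step except the first of a simulation spends a credit. Only the last step can create credits, and it creates at most $\ell$. No node holds more than $\ell$. This proves the counting claims.

If a step continues to $x$, its returned width is at most the entry width of the next step. A terminal successor contributes zero. The first stop at $x$ contributes at most $f_x(w_0(x))$.

Between consecutive stops at $x$, exactly $\ell$ steps at $x$ spend a credit. Each has entry width at least the width returned at the later stop. Charging each of them a fraction $1/\ell$ of that stop gives (3). ∎

Put $\alpha_m^i=\alpha_i\prod_{j=i+1}^m(1-\alpha_j)$. These weights sum to one over $i\le m$. They increase in $i$, because $\alpha_m^{i+1}/\alpha_m^i=(\ell+i)/i$. Moreover, for $0\le R\le m$,

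$$
\sum_{m\ge i}\alpha_m^i\le1+\frac1\ell,\qquad 
\sum_{i\le R}\alpha_m^i=\prod_{j=R+1}^m(1-\alpha_j)\le\Big(\frac{\ell+R+1}{\ell+m+1}\Big)^{\ell+1}.\tag{4}
$$

The first bound follows by summing $\ell\alpha_m^i=(\ell+m)\alpha_m^i-(\ell+m+1)\alpha_{m+1}^i$. The second follows from $1-u\le e^{-u}$ and an integral comparison.

**Lemma 2 (Valid intervals).** With probability at least $1-\delta$, all stored intervals contain their optimal values at all times.

*Proof.* Number the pairs by their first selection. For pair $k$, let $\xi'_1,\xi'_2,\dots$ be the variables $r+\gamma V^\star(x)-Q^\star(s,a)$ in sampling order. Given the history before its first call, they are i.i.d., centered, and lie in an interval of length one.

Since $\sum_i(\alpha_m^i)^2\le\alpha_m$, Hoeffding's inequality and a union bound give

$$
\Big|\sum_{i\le m}\alpha_m^i\xi_i'\Big|\le\sqrt{\frac{\alpha_m}2\log\frac{6k^2m^2}\delta}\qquad\text{for all }k,m,
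$$

except with probability $\sum_{k,m}\delta/(3k^2m^2)<\delta$.

Let $\xi_i$ be the same variables in backup order. This order reverses consecutive blocks of length at most $\ell+1$. Hence $|\sum_{i\le j}(\xi_i-\xi_i')|\le(\ell+1)/2$ for every $j$. Summation by parts with increasing weights gives

$$
\Big|\sum_{i\le m}\alpha_m^i(\xi_i-\xi_i')\Big|\le\min\{1,(\ell+1)\alpha_m\}\le\sqrt{(\ell+1)\alpha_m}.
$$

At the backup we have $k,m\le N$. Using $\sqrt u+\sqrt v\le\sqrt{2(u+v)}$, we obtain $|\sum_i\alpha_m^i\xi_i|\le b$.

Now induct over backups. If all earlier intervals were valid, then

$$
\widehat Q^-\le Q^\star(s,a)+\sum_i\alpha_m^i\xi_i\le\widehat Q^+.
$$

So the new action interval is valid. The new state interval is valid because $\operatorname{opt}$ is monotone. ∎

### B.2 Proof of Theorem 1

Work on the event of Lemma 2. On stopping, the midpoint is $\varepsilon$-accurate. Since $L(s_0)=\max_aL(s_0,a)$, we also have $Q^\star(s_0,\hat a)\ge L(s_0)\ge V^\star(s_0)-2\varepsilon$.

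Fix any $n$ such that at least $n$ simulations are run, and consider the first $n$. Put $\beta=4(\ell+1)\,\iota((\ell+1)n)$. At the $m$-th backup of a pair, $2b\le\sqrt{\beta/m}$.

**Thresholds.** Let $\sigma=1+1/D$. Then $1+1/\ell\le\sigma$, $\sigma^D\ge2$ and $\sigma^{2D}<8$. Define

$$
\tau_h(s)=\frac{g_h(s)}{\sigma^{2h}\gamma^h},\qquad 
\tau_h(s,a)=\frac{g_h(s,a)}{\sigma^{2h+1}\gamma^h},\qquad 
z_h(s,a)=\frac{g_h(s,a)}{8D\gamma^h}.
$$

If $h\le D$ and $s\notin\mathcal N_h$, then $\tau_h(s)\ge w_0(s)$. The width at such a state never exceeds $\tau_h(s)$.

Fix $h<D$, $s\in\mathcal N_h$ and an action $a$, and write $z=z_h(s,a)$. Since $\varepsilon\le g_h(s,a)<9\gamma^h$, we have $\varepsilon/(8D)\le z\le2$. The definitions, (1), and $1-1/\sigma=1/(\sigma D)$ give

$$
\sigma\tau_h(s,a)\le\tau_h(s)+\frac{\Delta(s,a)}D,\qquad 
\gamma\tau_{h+1}(x)\le\frac{\tau_h(s,a)}\sigma\le\tau_h(s,a)-z\tag{5}
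$$

for every successor $x$.

**Two local inequalities.** We always have $U(s)\le\operatorname{opt}U(s,\cdot)$ and $L(s)\ge\operatorname{opt}L(s,\cdot)$. For either player, the selected action's interval therefore contains the state's interval. It contains both $V^\star(s)$ and $Q^\star(s,a)$.

Thus, when $a$ is selected, both $w(s)$ and $\Delta(s,a)$ are at most $w(s,a)$. It follows that $w(s)+\Delta(s,a)/D\le\sigma w(s,a)$. By (5),

$$
w(s)-\tau_h(s)\le\sigma\big(w(s,a)-\tau_h(s,a)\big).\tag{6}
$$

Let $x_i$ and $w_i$ be the successor and returned width in the $i$-th backup of $(s,a)$. Let $W_m$ be the action width after $m$ backups. The update gives $W_m\le\gamma\sum_i\alpha_m^iw_i+\sqrt{\beta/m}$. By (5),

$$
W_m-\tau_h(s,a)\le\gamma\sum_{i\le m}\alpha_m^i\big(w_i-\tau_{h+1}(x_i)\big)+\sqrt{\beta/m}-z.\tag{7}
$$

For $j>\ell+1$, the $j$-th selection of $(s,a)$ follows at least $j-\ell-1$ of its backups, by Lemma 1. At that selection, (6) therefore holds with $W_{j-\ell-1}$ in place of $w(s,a)$.

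**Random transitions.** Define

$$
\Phi_h=\sum_{\text{steps at }s}\big(\text{entry width}-\tau_h(s)\big)_+.
$$

The sum includes all steps at all states, regardless of their depth. Only states in $\mathcal N_h$ contribute, so $\Phi_D=0$. Each simulation starts with root width above $2\varepsilon$, and $\tau_0(s_0)=\varepsilon$. Hence $\Phi_0\ge n\varepsilon$.

Bound each of the first $\ell+1$ selections of a pair by one. For the others, take positive parts in (6) and (7) and use the first bound in (4). Note that

$$
\sum_{m\ge1}\big(\sqrt{\beta/m}-z\big)_+\le\int_0^{\beta/z^2}\big(\sqrt{\beta/u}-z\big)\,du=\frac\beta z,
\qquad \ell+1+\frac{\sigma\beta}z\le\frac{4\beta}z.
$$

The pair therefore contributes at most

$$
\gamma\sigma^2\sum_i\big(w_i-\tau_{h+1}(x_i)\big)_++\frac{4\beta}z
$$

to $\Phi_h$. Sum over pairs and apply (3) with $f_x(w)=(w-\tau_{h+1}(x))_+$:

$$
\Phi_h\le\gamma\sigma^3\big(\Phi_{h+1}+|\mathcal N_{h+1}|\big)+4\beta\sum_{s\in\mathcal N_h}\sum_a\frac1{z_h(s,a)}.
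$$

Iterate this inequality, using $\sigma^{3D}\le e^3$. Because $z\le2$, each term $|\mathcal N_{h+1}|$ is absorbed by the sum at level $h+1$. We obtain

$$
n\varepsilon\le O(\beta)\sum_{h<D}\sum_{s\in\mathcal N_h}\sum_a\frac{\gamma^h}{z_h(s,a)}=O(\beta D\varepsilon\,\mathcal C_1).\tag{8}
$$

**Deterministic transitions.** Let $\Psi_h$ count the steps whose entry width exceeds $\tau_h(s)$. Then $\Psi_D=0$ and $\Psi_0\ge n$.

A pair now has one successor $x$, so its returned widths satisfy $w_1\ge w_2\ge\cdots$. Suppose exactly the first $R$ exceed $\tau_{h+1}(x)$. If $m+\ell+1\ge\sigma(R+\ell+1)$, the second bound in (4) shows that the sum in (7) is at most

$$
\sigma^{-\ell}\le2^{-\ell/D}\le\frac\varepsilon{16D}\le\frac z2.
$$

If also $m\ge4\beta/z^2$, then (7) gives $W_m\le\tau_h(s,a)$. By (6), the pair contributes at most

$$
\sigma R+2(\ell+1)+\frac{4\beta}{z^2}\le\sigma R+\frac{12\beta}{z^2}
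$$

to $\Psi_h$. Applying (3) with $f_x(w)=\mathbf 1\{w>\tau_{h+1}(x)\}$ gives

$$
\Psi_h\le\sigma^2\big(\Psi_{h+1}+|\mathcal N_{h+1}|\big)+12\beta\sum_{s\in\mathcal N_h}\sum_a\frac1{z_h(s,a)^2}.
$$

Iterating as before,

$$
n=O(\beta D^2\mathcal C_2).\tag{9}
$$

**Conclusion.** Put $\bar N=(\ell+1)n$. Bounds (8) and (9) have the form $\bar N\le A\,\iota(\bar N)$, with $A=O(D\ell^2\mathcal C_1)$ and $A=O(D^2\ell^2\mathcal C_2)$ respectively. Hence $\bar N=O(A(\ell+\log(A/\delta)))$. This bounds every attainable $n$, so CGS stops. By Lemma 1, it makes at most $\bar N$ calls. ∎

### B.3 Proofs of Corollary 1 and Proposition 1

*Corollary 1.* Let $j$ be the least integer with $\gamma^j\le1/(8D)$. If $s\in\mathcal N_h$ and $h\ge j$, a minimizing path to $s$ has loss below $8D\gamma^h\le\gamma^{h-j}$. Its state at time $h-j$ is therefore counted by $\nu_{h-j}$. Since $\nu_0=1$, for every $h$,

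$$
|\mathcal N_h|\le(KM)^j\,\nu_{(h-j)_+},\qquad (KM)^j\le\operatorname{polylog}(1/\varepsilon).
$$

For each $\kappa'>\kappa$, we have $\nu_h=O(\kappa'^h)$. By (2),

$$
\mathcal C_1=O\big(\varepsilon^{-2}\operatorname{polylog}(1/\varepsilon)\max\{1,(\gamma^2\kappa')^D\}\big).
$$

Substitute the value of $D$ and let $\kappa'\downarrow\kappa$. ∎

*Proposition 1.* Let $v(s)$ be the supremum of $\mathbb E_s[\gamma^{T_{\mathcal R}}]$ over action rules. Then $v=1$ on $\mathcal R$, and $v(s)\ge\gamma\mathbb E[v(x)\mid s,a]$ for every action at $s\notin\mathcal R$.

Apply the concentration argument of Lemma 2 to $v(x)$. Except with additional probability $\delta$, every backup satisfies $\sum_i\alpha_m^iv(x_i)\le\mathbb E[v(x)\mid s,a]+b$.

Add $8\sigma^{-2h}v(s)$ to $\tau_h(s)$, and add $8\sigma^{-2h-1}v(s)$ to $\tau_h(s,a)$. States in $\mathcal R$ now have thresholds at least one and contribute nothing. At other states, (6) is unchanged, and (7) gains at most $8b$. So (7) holds with $25\beta$ in place of $\beta$.

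Finally, $\tau_0(s_0)\le3\varepsilon/2$, so $\Phi_0\ge n\varepsilon/2$. The derivation of (8) applies, and it never used finiteness of the supports. ∎

### B.4 Proofs of Theorems 2 and 3

We use the change-of-measure inequality of [22, Lemma 1]. Consider an almost surely stopping procedure that samples arms with laws $P_j$ or $P_j'$. For any event $E$ determined at stopping,

$$
\sum_j\mathbb E[T_j]\,\mathrm{KL}(P_j,P_j')\ge\mathrm{kl}(\mathbb P(E),\mathbb P'(E)).
$$

Here $T_j$ counts samples of arm $j$, and $\mathrm{kl}$ is the Bernoulli divergence. Arms whose laws are unchanged can be treated as the procedure's internal randomness.

**Lemma 3.** In a Bernoulli MDP, suppose that raising the parameters on a finite set $Z$ of pairs by $u\le1/8$ raises $V^\star(s_0)$ by more than $2\varepsilon$. Then every correct planner makes at least $\log(1/\delta)/(30u^2)$ calls in $Z$ in expectation.

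*Proof.* Let $E$ be the event that the output is $\varepsilon$-accurate for the original MDP. Its probability is at least $1-\delta$ before the change and at most $\delta$ afterwards. For $\delta\le1/4$,

$$
\mathrm{kl}(1-\delta,\delta)=(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac13\log\frac1\delta.
$$

Each new parameter $q$ lies in $[1/4,7/8]$. Its divergence is therefore at most $u^2/(q(1-q))\le10u^2$. ∎

*Proof of Theorem 2.* Put $c=(1-\gamma)/24$. Call $(h,s,a)$ *critical* if $\varepsilon+\Lambda_h(s,a)\le c\gamma^h$, and let

$$
\mathcal C^*=\sum_{\text{critical}}\frac{\gamma^{2h}}{(\varepsilon+\Lambda_h(s,a))^2}.
$$

An optimal root action is critical at $h=0$. Also, $\mathcal C^*$ is at least the number of critical triples.

For a critical triple, raise the parameter of $(s,a)$ by

$$
u=\frac{3(\varepsilon+\Lambda_h(s,a))}{(1-\gamma)\gamma^h}\le\frac18.
$$

Follow a minimizing path to $s$, play $a$, and then follow the original optimal policy. By telescoping, this policy originally had value $V^\star(s_0)-\Lambda_h(s,a)$. It gains at least $(1-\gamma)\gamma^hu$, so the optimal value rises by at least $3\varepsilon$.

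Each pair belongs to at most $D$ critical triples. Summing Lemma 3 over pairs gives

$$
\mathbb E[N]\ge\frac{(1-\gamma)^2}{270D}\,\mathcal C^*\log(1/\delta).
$$

It remains to compare $\mathcal C^*$ with $\mathcal C_2$. We have $g_h(s,a)\ge(\varepsilon+\Lambda_h(s,a))/D$. Thus the critical terms of $\mathcal C_2$ sum to at most $D^2\mathcal C^*$, and each other term is at most $D^2/c^2$.

Let $j\ge1$ be the least integer with $\gamma^j\le c/(8D)$. If $s\in\mathcal N_h$ and $h\ge j$, then

$$
\varepsilon+\Lambda_h(s)<8D\gamma^h\le c\gamma^{h-j}.
$$

So the triple at time $h-j$ on a minimizing path to $s$ is critical. Each critical triple arises in this way at most $K^j$ times. The levels $h<j$ contain at most $jK^j$ states in total. Therefore

$$
\mathcal C_2\le D^2\Big(1+\frac{(j+1)K^{j+1}}{c^2}\Big)\mathcal C^*\le\operatorname{polylog}(1/\varepsilon)\,\mathcal C^*.
$$

This proves the lower bound. Finally, $|\mathcal N_h|\le K^h$ gives $\log\mathcal C_2\le\operatorname{polylog}(1/\varepsilon)$. The second bound of Theorem 1 is therefore at most $\operatorname{polylog}(1/\varepsilon)\,\mathcal C_2\log(1/\delta)$. ∎

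*Proof of Theorem 3.* Unrolling and depth augmentation preserve values and gaps. Mapping $(h,s)$ to a minimizing path embeds the terms of $\mathcal C_i(\mathcal M)$ among those of $\mathcal C_i(\mathcal T)$. Mapping it to the augmented state $(s,h)$ is a bijection of terms. This proves part 1. Part 2 is Theorem 2 applied to $\mathcal T$.

For part 3, let $h$ be the largest integer with $(1-\gamma)\gamma^h\ge24\varepsilon$. Number $k$ optimal actions at each state. For a word $u\in\{1,\dots,k\}^{h+1}$, play optimal action number $u_i$ at each time $i\le h$. Let $Z_u$ be the set of pairs of $\mathcal T$ that this policy can use at time $h$.

These $k^{h+1}$ sets are finite and disjoint. Raising the parameters on any one of them by $1/8$ raises the optimal value by at least $(1-\gamma)\gamma^h/8\ge3\varepsilon$. By Lemma 3, each set receives at least one call in expectation. The claim follows from $\gamma^{h+1}<24\varepsilon/(1-\gamma)$. ∎

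### B.5 Proof of the Upper Bounds in Theorem 4

The first step shows that no state can receive much more than a fraction $S/H$ of its backups at the cutoff.

**Lemma 4 (Last-step inequality).** For a substochastic matrix $P$ on at most $S$ states,

$$
P^{H-1}(x,y)\le\frac SH\sum_{h<H}P^h(x,y).
$$

*Proof.* Let $f_i(z)$ be the probability that the killed chain started at $x$ first visits $z$ at time $i$. Then $P^k(x,z)\le\sum_{i\le k}f_i(z)$, so

$$
HP^{H-1}(x,y)=\sum_z\sum_{k<H}P^k(x,z)P^{H-1-k}(z,y)\le\sum_z\sum_{i+j<H}f_i(z)P^j(z,y).
$$

For fixed $z$, the terms with $i+j=h$ sum to the probability of being at $y$ at time $h$ after visiting $z$. This is at most $P^h(x,y)$. ∎

Put $\omega=S/H$. Then $B\le e_0$ and $B=\gamma(B+\omega(e_0-B))$. For the analysis, continue the search indefinitely with horizon $H$.

**A good event.** For $0<\eta\le1\le\lambda$, let $E(\eta,\lambda)$ be the event that the following hold at every pair and nonterminal state, for all attained counts:

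- (a) At most $(\omega+\eta)m+4H\lambda/\eta+1$ of the first $m$ backups of the pair were selected at depth $H-1$.
- (b) The sum of $r+\gamma V^\star(x)-Q^\star(s,a)$ over these $m$ backups has absolute value at most $\eta m+\lambda/\eta+H$.
- (c) The mean of the first $j\ge\lambda/\eta^2$ evaluator samples is within $2\eta$ of $V_0$.

We claim that $\mathbb P(E(\eta,\lambda))\ge1-5SKe^{-\lambda}$.

For (a), no decision statistic changes during a descent, and the selection rule ignores depth. Given the past, a descent is thus a time-homogeneous Markov chain on the stored nonterminal states, killed when it leaves them.

Let $Y$ count the backups of a fixed pair in that simulation. Let $X$ indicate its selection at depth $H-1$. Lemma 4 gives $\mathbb E[X-\omega Y\mid\text{past}]\le0$. Put $G=X-(\omega+\eta)Y$ and $u=\eta/(4H)$. Since $|G|\le2Y\le2H$,

$$
e^{uG}\le1+uG+u^2G^2\le1+u(X-\omega Y).
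$$

By the maximal inequality for nonnegative supermartingales, the cumulative sum of $G$ stays below $4H\lambda/\eta$, except with probability $e^{-\lambda}$. A partly backed-up simulation adds at most one cutoff backup. This proves (a).

For centered i.i.d. variables in an interval of length one, Hoeffding's supermartingale bounds all partial sums in absolute value by $\eta m+\lambda/\eta$, except with probability $2e^{-\lambda}$. This gives (c). It also gives (b), since sampling order and backup order have equal sums at the end of each simulation. A union bound proves the claim.

**Action estimates.** Say that $\mathcal P(x,k)$ holds if at most $k$ backups in the entire run produce a state value with error above $B+x$. Clearly $\mathcal P(1,0)$ holds.

Assume $E(\eta,\lambda)$ and $\mathcal P(x,k)$, and consider the values returned to one pair. At most $k+S+S\lambda/\eta^2$ come from an inaccurate backup, a node creation, or an early evaluator call. Each of these has error at most one. Among the rest, cutoff returns have error at most $e_0+2\eta$, and all others have error at most $B+x$.

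Using (a), (b) and the identity for $B$, after $m$ backups we have

$$
|\widehat Q(s,a)-Q^\star(s,a)|\le B+\gamma x+4\eta+\frac{k+A}m,\qquad A=\frac{9SH\lambda}{\eta^2}.
$$

Set $m_0=(k+A)/\eta$ and $y=B+\gamma x+5\eta$. Then

$$
T_{s,a}\ge m_0\quad\Longrightarrow\quad|\widehat Q(s,a)-Q^\star(s,a)|\le y.\tag{10}
$$

Note that $m_0\ge\max\{H,\eta^{-3}\}$. Below, $c$ denotes constants that depend only on the MDP and $C$.

**State estimates.** Suppose some action has count below $m_0$ at a selection. Consider an earlier selection at that state with $T_s\ge16m_0^2/C^4$. An action with count at least $4m_0$ had index at most

$$
1+\frac{CT_s^{1/4}}{2\sqrt{m_0}}\le \frac{CT_s^{1/4}}{\sqrt{m_0}},
$$

so it was not selected. A simulation adds at most $H$ to a count. Hence the current count satisfies $T_s\le16m_0^2/C^4+H+K(4m_0+H)$. Consequently, every selection with $T_s\ge t_1:=cm_0^2$ sees all counts at least $m_0$. By (10), its selected index is at least $V^\star(s)-y$.

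Consider a value computed at $T_s=t\ge t_1+H$. The power mean lies between the count-weighted arithmetic mean and the maximum. By (10), it is at most $V^\star(s)+y$.

For the lower bound, the quantity $T_{s,a}(V^\star(s)-y-\widehat Q(s,a))$ grows by at most one per backup. At the start of the last simulation that backed up $a$, it was at most $t_1$ if $T_s<t_1$. Otherwise the index bound shows that it was at most $Ct^{3/4}$. Therefore

$$
\widehat V(s)\ge V^\star(s)-y-\frac{K(t_1+H+Ct^{3/4})}t.
$$

We have proved

$$
T_s\ge cm_0^3\quad\Longrightarrow\quad|\widehat V(s)-V^\star(s)|\le B+\gamma x+6\eta.\tag{11}
$$

In particular, $\mathcal P(x,k)$ implies $\mathcal P(\gamma x+6\eta,\,cSm_0^3)$.

**Part 1.** For fixed $\eta$, almost surely $E(\eta,\lambda)$ holds for some integer $\lambda$. Iterating (11) bounds the limiting error by $B+6\eta/(1-\gamma)$. Let $\eta\downarrow0$ along a sequence.

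**Part 2.** The cubic growth in (11) is too fast to give the stated rate, so we first control suboptimal actions.

Let $\Delta_0$ be the smallest positive gap, or one if there is none. Take $H$ large enough that $B\le\Delta_0/8$, and put $\eta_0=(1-\gamma)\Delta_0/100$. On $E(\eta_0,\lambda)$, a fixed number of iterations gives $y\le\Delta_0/4$ in (10). Hence there is $t_*\le(cH\lambda)^c$ such that every selection with $T_s\ge t_*$ sees all action errors at most $\Delta_0/4$.

A suboptimal action is then selected only if its bonus is at least $\Delta_0/2$. When $T_s=t$, its count is therefore at most $t_*+H+4C^2\sqrt t/\Delta_0^2$.

Now also assume $E(\eta,\lambda)$ and $\mathcal P(x,k)$, with the corresponding $m_0$ and $y$. Discarding suboptimal actions and actions with count below $m_0$ from the arithmetic mean gives

$$
\widehat V(s)\ge V^\star(s)-y-\frac{K\big(m_0+t_*+H+4C^2\sqrt t/\Delta_0^2\big)}t.
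$$

The last fraction is at most $\eta$ once $t\ge c(m_0+t_*)/\eta$.

For the upper error, suppose a simulation selects at $s$ an action with count at least $m_0$. Its estimate stays at most $V^\star(s)+y$. Any other action with a larger estimate than this bound has count below $m_0$, by (10). Its statistics do not change during the simulation, so it would have been selected instead. Thus $\widehat V(s)>V^\star(s)+y$ occurs only in simulations that select an action with count below $m_0$. These account for at most $K(m_0+H)$ backups at $s$.

Combining the two bounds gives the linear recursion

$$
\mathcal P(x,k)\quad\Longrightarrow\quad\mathcal P\big(\gamma x+6\eta,\ c(k+A+t_*)/\eta^2\big).
$$

Take $\eta=H^{-2}$ and $\lambda=H$. Starting from $\mathcal P(1,0)$, apply this recursion $\lceil2\log H/\log(1/\gamma)\rceil$ times, and then apply (11) once. With probability at least $1-10SKe^{-H}$, every value with $T_s\ge\exp(c\log^2H)$ has error at most

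$$
B+\frac7{(1-\gamma)H^2}.
$$

For $H=H_n$, the root count is at least $n\ge\gamma^{-2(H-1)}$. This exceeds $\exp(c\log^2H)$ for large $n$. Since errors are at most one, the expected root error is at most $B+O(H^{-2})$. Finally, $HB\to\gamma Se_0/(1-\gamma)$. ∎

### B.6 Sharpness in Theorem 4 and Proof of Proposition 2

All examples have one action per state, constant reward $1-\gamma$, and constant evaluator $1-e_0$. Thus $V^\star\equiv1$. Call one minus a value its *deficit*. Deficits are nonnegative. Under full merging, a state's deficit is $\gamma$ times the mean deficit of the values it has received.

**One state.** Take a self-loop. The first backup of each simulation receives deficit $e_0$, and the other $H-1$ receive the current deficit. At least $m/H$ of the first $m$ backups are therefore cutoff backups. By induction, the deficit is always at least $\gamma(B+(e_0-B)/H)=B$, with $S=1$. This gives the equality in part 2.

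**A cycle.** Take a deterministic $S$-cycle and $H\equiv1\pmod S$. After the first $S-1$ simulations, each simulation backs up the root $(H-1)/S+1$ times, once at the cutoff. The root deficit after $n\ge S$ simulations is at least

$$
\gamma e_0\,\frac{n-S+1}n\cdot\frac S{H+S-1}.
$$

Since $H_n$ takes every sufficiently large integer value, this proves the last claim of part 2.

**A slow chain.** Start at state $1$. Each state $i<S$ advances to $i+1$ with probability $q$ and otherwise stays. State $S$ has a self-loop. Once all nodes exist, the descents are i.i.d.

For $h\ge S-1$, the probability of being at $S$ at depth $h$ is $\binom h{S-1}q^{S-1}(1+O(q))$. By the strong law, the fraction of cutoff backups at $S$ converges to a limit $\omega_q$, and

$$
\lim_{q\downarrow0}\omega_q=\binom{H-1}{S-1}\Big/\binom HS=\frac SH.
$$

The limit inferior $d$ of the deficit at $S$ satisfies $d\ge\gamma(\omega_qe_0+(1-\omega_q)d)$. Thus $d\ge\gamma\omega_qe_0/(1-\gamma+\gamma\omega_q)$, which tends to $B$ as $q\downarrow0$. This proves sharpness in part 1.

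**Proposition 2.** Use the self-loop. Define $u_1=1$ and $u_{m+1}=\frac\gamma m\sum_{j\le m}u_j$. By Bernoulli's inequality,

$$
u_{m+1}=\gamma\prod_{j=2}^m\Big(1-\frac{1-\gamma}j\Big)\ge\gamma\prod_{j=2}^m\Big(1-\frac1j\Big)^{1-\gamma}=\gamma m^{-(1-\gamma)}.
$$

In either algorithm, the $j$-th value received by a node is an evaluator value or its successor's value after $j-1$ backups. GS-Power-UCT also counts the initial evaluation in the denominator of the power mean, which only increases the deficit. By induction, a node's deficit after $m$ backups is at least $e_0u_{m+1}$. The root has at most $N$ backups, which proves the claim. ∎
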